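# Permutation Models meet Supervised Learning: How Many Labels Should Each Item Get?

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are usually bought in order to train a classifier, but the theory of permutation-based models concerns only the items shown to the crowd. We determine the minimax certainty-weighted error of the trained classifier under the $M$-ary permutation-based model, up to universal constants, for every non-adaptive choice of the number of labels per item. The orderings of workers and items are unknown, and the constants do not depend on $M$. The result is for the hardest class of $2^V$ classifiers, with $n$ workers and a budget of $B$ labels, where $(n+\log_2B)\log_2B\le V\le B/2$.

When $\beta=B/V$ is at most $n$, one label per item gives error of order $\beta^{-1/2}$, and the best common number of labels gives $\beta^{-2/3}$. The optimal rate is $\beta^{-1}\log^2\beta$, attained by letting the number of labels follow a power law. Even adaptive schemes cannot beat $\beta^{-1}\log\beta$, whereas the one-coin Dawid-Skene model permits $\beta^{-1}$. Our optimal estimator is not computationally efficient. When the worker ordering is known, one call to a noise-free learner comes within logarithmic factors of the optimal rate.

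## 1 Introduction

Anyone who builds a training set with a crowd must decide how many workers should see each item. Repeated labels are more reliable, but under a fixed budget they leave fewer items to learn from. The usual practice is to choose one number and use it for every item.

The right choice depends on the noise. In the Dawid-Skene model [2], items of the same class are equally hard. The permutation-based model of Shah, Balakrishnan and Wainwright [3], extended to $M$ classes by Mallick [1], lets difficulty vary freely subject to an ordering. Its loss penalises mistakes on clear items more than mistakes on ambiguous ones. Both works argue that this generality costs only logarithmic factors in recovering the labels of the given items. We ask whether the same is true for the classifier that those labels are meant to train.

The answer depends on how the labels are collected. Let $\beta$ be the budget divided by the logarithm of the number of candidate classifiers. In the regime stated in the abstract, with $\beta\le n$, we prove the following worst-case rates.

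| How labels are allocated | Minimax error |
|---|---|
| One per item | $\Theta(\beta^{-1/2})$ |
| Best common number per item | $\Theta(\beta^{-2/3})$ |
| At most $K$ different numbers | $\Omega(\beta^{-(K+1)/(K+2)})$ |
| Best non-adaptive design (a power law) | $\Theta(\beta^{-1}\log^2\beta)$ |
| Any adaptive scheme | $\Omega(\beta^{-1}\log\beta)$ |

The one-coin Dawid-Skene rate is $O(\beta^{-1})$. Varying difficulty therefore carries a polynomial penalty under the uniform sampling used in [1] and [3]. The penalty falls to $\log^2\beta$ if most items receive few labels and a few receive many. The first four rows follow from one formula for the minimax risk of an arbitrary design, which is our main result.

Section 2 describes the model, the loss and earlier work. Section 3 gives the lower bound, the estimator, the upper bound and their consequences. Section 4 contains the proofs, and Section 5 concludes.

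## 2 Observation Model and Prior Work

### 2.1 Observation Model

There are $n$ workers and $M\ge2$ classes. An item is a pair $(X,Q)$, where $X$ is an observed feature and $Q\in[0,1]^{n\times M}$ is unobserved. Worker $k$ assigns the item to class $m$ with probability $Q(k,m)$. Items are drawn independently from an unknown law $P$. The matrix $Q$ need not be a function of $X$, so the features need not reveal how hard an item is.

The true class is $h^*(X)$, where $h^*$ is an unknown member of a known class $\mathcal H$. Following [1], the *certainty* of worker $k$ about the item is

$$R_k=Q(k,h^*(X))-\max_{m\ne h^*(X)}Q(k,m).$$

We impose the four assumptions of [1], each almost surely.

1. **Total probability:** each row of $Q$ sums to one.
2. **Non-adversarial workers:** $R_k\ge0$ for all $k$.
3. **Worker monotonicity:** the entries of $R$ are non-increasing along a fixed ordering of the workers.
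4. **Item monotonicity:** $R$ lies in a fixed chain, that is, a set of vectors any two of which are comparable coordinatewise.

Let $\mathbb C_{\rm perm}(\mathcal H)$ be the set of such pairs $(h^*,P)$. In the one-coin Dawid-Skene model, $R$ is the same for all items.

A *design* is a vector $\mathbf r=(r_1,\dots,r_d)\in[1,n]^d$. We draw $d$ items and ask each worker about item $l$ independently with probability $r_l/n$. The *redundancy* $r_l$ is thus the expected number of labels for item $l$. Answers are independent given the items. We write $Y_{kl}$ for the answer of worker $k$, with $Y_{kl}=0$ if the worker is not asked.

The design has budget $B$, an integer, if $\sum_lr_l\le B$. The sampling scheme of [1] and [3] is the *uniform* design, in which all $r_l$ are equal.

The *Natarajan dimension* of $\mathcal H$ is the largest $V$ with the following property. There are points $x_1,\dots,x_V$ and classes $m_i^+\ne m_i^-$ such that, for every $\sigma\in\{\pm1\}^V$, some $h_\sigma\in\mathcal H$ has $h_\sigma(x_i)=m_i^{\sigma_i}$ for all $i$. For $M=2$ this is the VC dimension. We make the usual measurability assumptions when $\mathcal H$ is infinite.

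### 2.2 Loss Function for Estimators

Let $\rho=\|R\|_2^2/n$. The *certainty-weighted error* of a classifier $h$ on a fresh item is

$$L(h)=\mathbb E\big[\rho\,\mathbb 1\{h(X)\ne h^*(X)\}\big].$$

It controls ordinary accuracy at every level of clarity, since $P(h(X)\ne h^*(X),\ \rho\ge t)\le L(h)/t$ for all $t>0$.

For $M=2$, $L$ is the population version of the loss in both [3] and [1]. For $M\ge3$, the loss of [1] corresponds to

$$L_Q(h)=\mathbb E\Big[\frac1n\sum_k\big(Q(k,h^*(X))-Q(k,h(X))\big)^2\Big]\ge L(h).$$

We use $L$ because the assumptions constrain only $R$, and this rules out fast rates for $L_Q$.

**Proposition 1.** *Let $M\ge3$ and let $\mathcal H$ have Natarajan dimension at least $V$. For every design of budget $B\ge V$ and every estimator, some member of $\mathbb C_{\rm perm}(\mathcal H)$ with $R\equiv0$ has $\mathbb EL_Q(\hat h)\ge\frac1{36}\sqrt{V/B}$.*

The same example shows that bound (10) of [1] cannot hold as stated for $M\ge3$ (Section 4.6). We do not use the theorems of [1].

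### 2.3 Prior Work

Earlier work falls into two groups. The first recovers the labels of the items shown to the crowd. For two classes, [3] finds the minimax rate of the permutation-based model up to logarithms, and Pilliat [4] gives an optimal polynomial-time method. Mallick [1] treats $M$ classes with an exactly or approximately known worker ordering, and leaves unknown orderings open. These works do not consider prediction on new items.

The second group asks whether relabelling helps learning, a question raised by Sheng, Provost and Ipeirotis [5]. Khetan, Lipton and Anandkumar [6] favour single labels under Dawid-Skene noise when workers are accurate enough. Dorner and Hardt [7] favour them for comparing two binary classifiers. Cheng, Asi and Duchi [8] analyse generalised linear models with a common number of labels per item. Zhang, Gong and Choi [9] report empirical gains from uneven annotation.

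The closest idea to our design comes from active learning. Hanneke and Yang [10], building on Kääriäinen [11], query points repeatedly while limiting the effort spent on very noisy ones. Their learner is adaptive and their loss is the excess risk. To our knowledge, the risk of an arbitrary design and the rates $\beta^{-2/3}$ and $\beta^{-1}\log^2\beta$ are new.

Our proofs use Birgé's construction of estimators from tests [12] and Assouad's hypercube method. The function $g$ below is familiar from the detection of sparse mixtures [13].

## 3 Main Results

We write $c,C$ for positive universal constants and $\asymp$ for equality up to such constants. Throughout, $V\ge1$, $\beta=B/V\ge2$, and $t_j=2^{-j}$ for $j\ge0$.

### 3.1 Lower Bound on Minimax Risk

The minimax risk of a design is

$$F(\mathcal H,\mathbf r)=\inf_{\hat h}\ \sup_{(h^*,P)\in\mathbb C_{\rm perm}(\mathcal H)}\mathbb E\,L(\hat h).$$

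The estimator may be randomised and need not take values in $\mathcal H$. Put

$$g(w,s)=\min\{w,\ w^2(e^s-1)\}.$$

Call a finitely supported sequence $(w_j)_{j\ge0}$ in $[0,1]$ *feasible* if $\sum_{l=1}^d\max_jg(w_j,r_lt_j)\le V$, and define

$$\Psi(\mathbf r,V)=\sup\Big\{\sum_jt_jw_j:\ w\text{ is feasible}\Big\}.\tag{1}$$

To interpret (1), consider a classifier that errs on a mass $w_j$ of items with $\rho\approx t_j$. It may also err on many items whose labels are coin flips, and these obscure the evidence against it. An item of redundancy $r$ then supplies information of order $g(w_j,rt_j)$. This reaches its ceiling $w_j$ only when $rt_j\approx\log(1/w_j)$. Thus $\Psi$ is the largest error that is compatible with at most $V$ units of evidence.

**Theorem 1.** *If $\mathcal H$ has Natarajan dimension at least $V$, then every design satisfies*

$$F(\mathcal H,\mathbf r)\ge c\,\Psi(\mathbf r,V).$$

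*This holds even if all workers are identical and the law of $X$ is known.*

### 3.2 Estimation Algorithm

Let $\mathcal H$ be finite and let $J=\lceil\log_2B\rceil$. For $0\le j\le J$, let $A_j$ be the set of $a\in[0,1]^n$ whose entries are multiples of $\sqrt{t_j}/2$ and which satisfy $nt_j/4\le\|a\|_2^2\le nt_j$.

A *guess* is a sequence $\theta=(\omega_j,a_j)_{j=0}^J$, where $a_j\in A_j$ and $\omega_j\in[0,1]$ is a multiple of $2^{-J}$. It specifies an error mass and worker weights at each level. Given $\theta$, assign to item $l$ a level $j(l)$ that maximises $g(\omega_j,r_lt_{j+5})$.

The estimator has two steps.

1. **Reducing answers to signs.** For $h,h'\in\mathcal H$, set $\epsilon_{kl}(h,h')$ equal to:
   - $0$ if $Y_{kl}=0$;
   - $+1$ if $Y_{kl}=h'(X_l)\ne h(X_l)$;
   - $-1$ if $Y_{kl}=h(X_l)\ne h'(X_l)$;
   - an independent fair sign otherwise.

2. **Choosing the least refuted classifier.** With $\Lambda_a(\epsilon)=\prod_k(1+a_k\epsilon_k)$, output a minimiser $\hat h\in\mathcal H$ of

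$$T(h)=\max_{h',\theta}\ \prod_{l=1}^d\Big[1-\omega_{j(l)}+\omega_{j(l)}\Lambda_{a_{j(l)}}\big(\epsilon_{\cdot l}(h,h')\big)\Big].\tag{2}$$

### 3.3 Upper Bound on Estimation Error

We work in the regime

$$(n+\log_2B)\log_2B\le V\le B/2.\tag{3}$$

Its left inequality plays the role of the assumption $d\ge n$ in [1] and [3].

**Theorem 2.** *Suppose $|\mathcal H|\le2^V$ and (3) holds. For every $M$, every design of budget $B$ and every member of $\mathbb C_{\rm perm}(\mathcal H)$, the estimator (2) satisfies*

$$L(\hat h)\le C\,\Psi(\mathbf r,V)$$

*with probability at least $1-2e^{-V}$, and also in expectation.*

Under (3), Theorems 1 and 2 give, for every design,

$$\sup_{|\mathcal H|\le2^V}F(\mathcal H,\mathbf r)\asymp\Psi(\mathbf r,V).$$

The lower bound uses two classes and identical workers. In this regime, therefore, unknown abilities and additional classes cost only a constant factor.

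**Proposition 2.** *Assume (3).*

*(a) If $|\mathcal H|\le2^V$ and $R$ is the same for all items, then $B$ items of redundancy one suffice for $\mathbb EL(\hat h)\le C/\beta$.*

*(b) Let $\mathcal H$ be any class of Natarajan dimension $V$, and suppose $B^4$ unlabelled items are available. For every design of budget $B$, some estimator has $\mathbb EL(\hat h)\le C\log(BM)\,\Psi(\mathbf r,V)$.*

Part (a) is the Dawid-Skene benchmark. Part (b) shows that, with unlabelled data, (1) is correct within one logarithm for each individual class.

### 3.4 The Optimal Number of Labels per Item

Let $\lambda=\lceil\log_2(2\beta)\rceil$. The *power-law design* consists of:

- $d_j=\lfloor B/(2^{j+1}\lambda^2)\rfloor$ items of redundancy $2^j\lambda$, for each $j\ge0$ with $2^j\le\min\{n/\lambda,\ \beta/(4\lambda^2)\}$;
- $\lfloor B/(2n)\rfloor$ items of redundancy $n$.

There are at most $\lambda$ groups of the first kind, each costing at most $B/(2\lambda)$. The design therefore has budget $B$.

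**Theorem 3.** *Let $V\ge n$.*

*(a) A uniform design with $d\ge V$ items of redundancy $r$ has*

$$\Psi\asymp\frac Vd+\frac1r\sqrt{\frac Vd}.$$

*The best uniform design of budget $B$ has $\Psi\asymp\beta^{-2/3}+(n\beta)^{-1/2}$. This order is attained at $r=\min\{n,\beta^{1/3}\}$.*

*(b) A design of budget $B$ with at most $K$ distinct redundancies has $\Psi\ge\frac15\beta^{-(K+1)/(K+2)}$.*

*(c) Over all designs of budget $B$,*

$$\inf_{\mathbf r}\Psi(\mathbf r,V)\asymp\frac{\log^2\beta}{\beta}+\frac1{\sqrt{n\beta}},$$

*and the power-law design attains this order.*

One logarithm pays for separating clear items from ambiguous ones. The other pays for not knowing how clear they are. The last term arises because an item can receive at most $n$ labels.

An *adaptive* learner sees the features of an unlimited pool of items. It asks at most $B$ distinct item-worker questions, each chosen in light of the earlier answers.

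**Theorem 4.** *If $\mathcal H$ has Natarajan dimension at least $V$, every adaptive learner has worst-case risk at least $c\,\beta^{-1}\log\beta$.*

So under (3), with $\beta\le n$, adaptivity saves at most one logarithm on the hardest class.

### 3.5 An Efficient Estimator for Calibrated Workers

Suppose, as in [1], that the worker ordering is known, and number the workers from best to worst. Let $\mu=\ln(2nMB)$. For each integer $0\le i\le\log_2n$, use $\lfloor B/(2^i\log_2(2n))\rfloor$ items of redundancy $2^i$.

On an item of redundancy $r$, give worker $k$ the voting weight $u_k=\min\{1,\sqrt{n/(rk)}\}$. Keep the item if one class leads every other by more than $4\mu$, and label it with that class. This is a weighted form of the top-two statistic of [1]. Output any $\hat h\in\mathcal H$ consistent with the kept labels, or an arbitrary classifier if none exists.

**Theorem 5.** *Suppose assumptions 1–3 hold with a known worker ordering, and $\mathcal H$ has Natarajan dimension at most $V$. Then this estimator has $\mathbb EL(\hat h)\le C\mu^5(\beta^{-1}+n^{-1})$.*

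For binary or multi-class linear classifiers, the last step is a linear program.

## 4 Proofs

Fix a redundancy $r$ and let $p=r/n$. For $a\in[-1,1]^n$, let $\mathbb S_a$ be the law with independent coordinates that equal $\pm1$ with probabilities $p(1\pm a_k)/2$, and $0$ otherwise. Its density with respect to $\mathbb S_0$ is $\Lambda_a$. It is stochastically increasing in $a$.

We write $H^2(\mathbb P,\mathbb P')=1-\int\sqrt{d\mathbb P\,d\mathbb P'}$. Then $H$ is a metric and $H^2$ is subadditive over products. Also $H^2\le{\rm TV}\le\sqrt2H$ and $H^2\le\chi^2/2$.

We use two properties of $\Psi$:

$$\Psi(\mathbf r,KV)\le K\Psi(\mathbf r,V)\quad(K\ge1),\qquad\Psi(\mathbf r,V)\ge\frac1{4\beta}.\tag{4}$$

The first holds because $g(w/K,s)\le g(w,s)/K$. For the second, note that $g(1,s)\le2s$, and set $w_j=1$ at the single level with $t_j\in(\frac1{4\beta},\frac1{2\beta}]$.

### 4.1 Proof of Theorem 1

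Fix a nonzero feasible $w$. We first thin it so that different levels interact weakly.

**Thinning.** Let $v_j=t_jw_j$. Keep $j$ if $v_j\ge v_i2^{-|i-j|/4}$ for all $i$. For any $j$, an index $i$ maximising $v_i2^{-|i-j|/4}$ is kept, by the triangle inequality, and it satisfies $v_j\le v_i2^{-|i-j|/4}$. Since $\sum_{z\in\mathbb Z}2^{-|z|/4}<12$, the kept indices carry at least $1/12$ of $\sum_jv_j$.

Set the other entries of $w$ to zero, which preserves feasibility. For kept $i<j$,

$$w_i\le2^{-3(j-i)/4}w_j,\qquad w_i\sqrt{t_i}\le2^{-(j-i)/4}w_j\sqrt{t_j}.$$

Every set $S$ of kept indices therefore satisfies

$$\sum_{j\in S}w_j\le3\max_{j\in S}w_j,\qquad\sum_{j\in S}w_j\sqrt{t_j}\le7\max_{j\in S}w_j\sqrt{t_j}.\tag{5}$$

**Construction.** Let $\kappa=1/256$, and let $X$ be uniform on the points $x_1,\dots,x_V$ of Section 2.1. Independently of $X$, let $\gamma$ equal $\gamma_j=\sqrt{t_j/2}$ with probability $\kappa w_j$, and $0$ otherwise. By (5), this defines a distribution.

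Under $h^*=h_\sigma$, every worker answers $m_i^\pm$ on an item at $x_i$ with probabilities $(1\pm\sigma_i\gamma)/2$. Then $R=\gamma\mathbf 1$, so all four assumptions hold. A mistake at $x_i$ adds $\frac\kappa{2V}\sum_jt_jw_j$ to $L$.

**Information in one item.** Let the item have redundancy $r$, and put $s_j=rt_j$ and $\eta=\max_jg(w_j,s_j)$. Given $X=x_i$ and $\sigma_i=1$, its answers, coded as signs, have law

$$\mathbb P_+=\mathbb S_0+\kappa\sum_jw_j(\mathbb S_{\gamma_j\mathbf 1}-\mathbb S_0).$$

Form $\mathbb P'$ by omitting the terms with $g(w_j,s_j)=w_j$. By (5), $H^2(\mathbb P_+,\mathbb P')\le3\kappa\eta$.

Each remaining index has $w_j^2(e^{s_j}-1)\le\eta$. Moreover,

$$\chi^2(\mathbb S_{\gamma_j\mathbf 1},\mathbb S_0)=(1+p\gamma_j^2)^n-1\le e^{s_j/2}-1.$$

This is at most $s_j$ when $s_j\le1$, and always at most $e^{-s_j/2}(e^{s_j}-1)$. Minkowski's inequality over the remaining indices, together with (5), gives

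$$\sqrt{\chi^2(\mathbb P',\mathbb S_0)}\le\kappa\sum_{s_j\le1}w_j\sqrt{s_j}+\kappa\sqrt\eta\sum_{s_j>1}e^{-s_j/4}\le(7+2)\kappa\sqrt\eta.$$

Hence $H^2(\mathbb P_+,\mathbb S_0)\le6\kappa\eta+81\kappa^2\eta\le7\kappa\eta$. The same bound holds for $\sigma_i=-1$, so $H^2(\mathbb P_+,\mathbb P_-)\le28\kappa\eta$.

**Conclusion.** An item falls at $x_i$ with probability $1/V$. By feasibility, two sign vectors that differ only at $i$ give data laws with $H^2\le28\kappa<1/8$, and thus ${\rm TV}\le1/2$. Under a uniform $\sigma$, any estimator therefore errs at $x_i$ with probability at least $1/4$. Its risk is at least $\frac\kappa8\sum_jt_jw_j$. Allowing for the factor $12$ and taking the supremum over $w$ proves the theorem. ∎

### 4.2 Proof of Theorem 2

**Lemma 1.** *Let $a\in[0,1]^n$, $w\in[0,1]$ and $s=p\|a\|_2^2$. Then $1-H^2(\mathbb S_0,\mathbb S_a)\le e^{-s/8}$, and*

$$H^2\big(\mathbb S_0,\ (1-w)\mathbb S_0+w\mathbb S_a\big)\ge g(w,s/8)/64.$$

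*Proof.* Put $\alpha=e^{-s/8}$. Since $(\sqrt{1+x}+\sqrt{1-x})/2\le1-x^2/8$, we have

$$1-H^2(\mathbb S_0,\mathbb S_a)\le\prod_k(1-pa_k^2/8)\le\alpha.$$

Suppose $\alpha>1/2$. For every $z\ge0$,

$$\big|\sqrt{1-w+wz}-1\big|=\frac{w|z-1|}{\sqrt{1-w+wz}+1}\ge\frac w2\big|\sqrt z-1\big|.$$

Square this at $z=\Lambda_a$ and integrate against $\mathbb S_0$. The required squared distance is at least $w^2(1-\alpha)/4\ge w^2(\alpha^{-1}-1)/8$.

Suppose $\alpha\le1/2$, and let $E=\{\Lambda_a>1\}$. Then $\mathbb S_0(E)+\mathbb S_a(E^c)\le\alpha$. Let $q_0$ and $q_1$ be the probabilities of $E$ under $\mathbb S_0$ and under the mixture. We have $q_1-q_0\ge w/2$ and $q_1\le\alpha+w$. The squared distance is therefore at least

$$\tfrac12(\sqrt{q_1}-\sqrt{q_0})^2\ge\frac{w^2}{32(\alpha+w)}\ge\frac1{64}\min\{w,w^2/\alpha\}.\qquad∎$$

We now prove the theorem. Given item $l$, the vector $\epsilon_{\cdot l}(h,h')$ has law exactly $\mathbb S_G$, where

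$$G_k=Q_l(k,h'(X_l))-Q_l(k,h(X_l)).$$

This is why $M$ plays no further role.

**Step 1: $T(h^*)$ is small.** Dividing $a\in A_j$ by $\sqrt{t_j}/2$ gives a non-negative integer vector with sum at most $2n$. Thus $|A_j|\le\binom{3n}n\le2^{3n}$. By (3), the number of guesses is at most

$$2^{(J+1)(3n+J+1)}\le2^{9V}.$$

For $h=h^*$ and any $h'$, we have $G\le0$. The conditional mean of $\Lambda_a$ is then $\prod_k(1+pa_kG_k)\le1$. Each product in (2) is therefore non-negative with mean at most one. Markov's inequality and a union bound give

$$\mathbb P\big(T(h^*)\ge e^{8V}\big)\le2^{10V}e^{-8V}\le e^{-V}.$$

**Step 2: each level has suitable weights.** Consider the vectors in the chain with squared norm at least $nt_j$. If there are none, choose $a_j\in A_j$ arbitrarily.

Otherwise, let $b$ be their coordinatewise infimum. For each coordinate, choose one of these vectors that nearly attains the infimum there. The smallest of the $n$ chosen vectors nearly attains it in every coordinate. Hence $\|b\|_2^2\ge nt_j$.

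Scale $b$ down to norm $\sqrt{nt_j}$, and round its entries down to multiples of $\sqrt{t_j}/2$. The rounding error has norm at most $\sqrt{nt_j}/2$. We obtain $a_j\in A_j$ such that $R\ge a_j$ whenever $\rho\ge t_j$.

**Step 3: $T(h)$ is large for a poor $h$.** Fix $h$. Let $\omega_j$ be

$$P\big(h(X)\ne h^*(X),\ t_j\le\rho<2t_j\big)$$

rounded down to a multiple of $2^{-J}$. Put $I(h)=\sum_l\max_jg(\omega_j,r_lt_{j+5})$. In (2), take $h'=h^*$ and the guess $(\omega_j,a_j)_j$. Call the resulting independent factors $f_1,\dots,f_d$.

Fix $l$ and write $j=j(l)$. Now $G\ge0$ always, and $G\ge a_j$ with probability at least $\omega_j$. The sign vector therefore stochastically dominates the mixture $(1-\omega_j)\mathbb S_0+\omega_j\mathbb S_{a_j}$.

The factor $f_l$ is the density of this mixture with respect to $\mathbb S_0$, and it is increasing in the signs. Since $p\|a_j\|_2^2/8\ge r_lt_{j+5}$, Lemma 1 gives

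$$\mathbb Ef_l^{-1/2}\le\mathbb E_{\mathbb S_0}f_l^{1/2}\le\exp\big(-g(\omega_j,r_lt_{j+5})/64\big).$$

Consequently $\mathbb P(T(h)<e^{8V})\le e^{4V-I(h)/64}$. This is at most $e^{-2V}$ when $I(h)\ge384V$.

**Step 4: conclusion.** Take a union bound over $h$ and use $T(\hat h)\le T(h^*)$. With probability at least $1-2e^{-V}$, we have $I(\hat h)<384V$.

On that event, take the $\omega$ belonging to $\hat h$. The sequence $w_{j+5}=\omega_j/384$, with all other entries zero, is feasible. Rounding and the items with $\rho<t_J$ contribute at most $5\cdot2^{-J}$ to the loss. Hence

$$L(\hat h)\le2\sum_jt_j\omega_j+5/B\le64\cdot384\,\Psi+5/B.$$

By (4), both $5/B$ and $2e^{-V}\le2/B$ are at most $C\Psi$. Since $L\le1$, both claims follow. ∎

### 4.3 Proof of Theorem 3

We use one inequality in each direction.

For lower bounds, take a sequence with a single nonzero entry $w$, at level $t$. Let $u>0$, and suppose at most $N$ items have $r_lt>u$. Since $e^s-1\le se^s$,

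$$\sum_lg(w,r_lt)\le w^2Bte^u+wN.\tag{6}$$

For upper bounds, suppose the design contains $d'$ items of redundancy $r$, and put $\varepsilon=V/d'$. Feasibility forces $w_j\le\varepsilon+\sqrt{\varepsilon/(e^{rt_j}-1)}$ for every $j$. The sum of $s/\sqrt{e^s-1}$ along any geometric progression of ratio two is bounded by a universal constant. So, for every $\tau>0$,

$$\sum_{j:\,t_j\le\tau}t_jw_j\le2\tau\varepsilon+C\sqrt\varepsilon/r.\tag{7}$$

**Part (b).** It suffices to treat exactly $K$ distinct redundancies $s_1<\dots<s_K$. Put $s_0=1$, $s_{K+1}=\infty$ and $q=\beta^{1/(K+2)}$. Let $i$ be the first index with $s_{i+1}\ge qs_i$, so that $s_i\le q^K$.

Choose the level $t\in(\frac1{2s_i},\frac1{s_i}]$. By (6) with $u=1$ and $N=B/s_{i+1}$, the entry

$$w=\min\Big\{1,\ \frac1{3\sqrt{\beta t}},\ \frac{s_{i+1}}{2\beta}\Big\}$$

is feasible. Since $t\ge q^2/(2\beta)$ and $ts_{i+1}\ge q/2$, we obtain $tw\ge q/(5\beta)$.

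**Part (c), lower bound.** Put $u=\frac14\ln\beta$, and let $N_j$ count the items with $r_lt_j>u$. Summing a geometric series for each item gives

$$\sum_juN_j/t_j\le2B.$$

More than $u$ levels have $t_j\ge\beta^{-1/4}$. One of them therefore has $N_j\le2Bt_j/u^2$.

At that level take $w=u^2/(4\beta t_j)$. Since $\beta t_j\ge e^{3u}$, we have $w\le1$, and the right side of (6) is at most

$$Vu^4e^{-2u}/16+V/2\le V.$$

Hence $\Psi\ge\ln^2\beta/(64\beta)$.

If $n>\beta$, this already dominates a constant multiple of $(n\beta)^{-1/2}$. If $n\le\beta$, use (6) with $t\in(\frac1{2n},\frac1n]$, $u=1$, $N=0$ and $w=1/(3\sqrt{\beta t})$. This gives $\Psi\ge c(n\beta)^{-1/2}$.

**Part (c), upper bound.** Let $w$ be feasible for the power-law design. An item in group $j$ has $r_lt_j=\lambda$, and

$$g(w_j,\lambda)\ge\min\{w_j,\beta w_j^2\}\ge w_j-1/\beta.$$

Thus $\sum_jd_jw_j\le V+B/\beta=2V$. As $d_j\ge Bt_j/(4\lambda^2)$, the levels that have a group contribute at most $8\lambda^2/\beta$ to (1).

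Every other level has $t_j<4\lambda^2/\beta$ or $t_j<\lambda/n$. The first kind contributes at most $8\lambda^2/\beta$. For the second kind, apply (7) to the items of redundancy $n$, for which $\varepsilon\le4n/\beta$. This gives at most $8\lambda/\beta+C(n\beta)^{-1/2}$.

**Part (a).** The upper bound is (7) with $\tau=1$, and it holds for every $d$. For the lower bound, the single entry $w_0=V/d$ is feasible. By (6) with $B=dr$, $u=1$ and $N=0$, so is the single entry $w=\frac13\sqrt{V/(drt)}$ at the level $t\in(\frac1{2r},\frac1r]$. These give the two terms.

Taking $r=\min\{n,\beta^{1/3}\}$ and $d=\lfloor B/r\rfloor$ gives the stated order at budget $B$. Part (b) with $K=1$ and part (c) show that no uniform design does better. ∎

### 4.4 Proof of Theorem 4

Let $D=\lceil\frac14\log_2\beta\rceil$, $\kappa=10^{-3}$ and $\nu=\kappa D/\beta$. For $1\le j\le D$, put $w_j=\nu/t_j$. Both $D$ and $2^D$ are at most $2\beta^{1/4}$. Hence $w_j\le1/2$ and $\nu w_j\le8\kappa^2/\beta$.

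Let $X$ be uniform on $x_1,\dots,x_V$. Draw the pairs $(\sigma_i,j_i)$ independently and uniformly from $\{-1,0,1\}\times\{1,\dots,D\}$. An item at $x_i$ is *clear* with probability $w_{j_i}$. Workers answer $m_i^\pm$ with probabilities $(1\pm\sigma_i\sqrt{t_{j_i}})/2$ on clear items, and $1/2$ on other items. The true class is $m_i^-$ if $\sigma_i=-1$, and $m_i^+$ otherwise. All four assumptions hold. When $\sigma_i\ne0$, a mistake at $x_i$ costs $\nu/V$.

Fix $i$ and the parameters at all other points. Let $\mathbb P_0$ be the law of the learner's transcript when $\sigma_i=0$, and let $\mathbb P_j$ be its law when $(\sigma_i,j_i)=(1,j)$. Let $N$ be the expected number of questions about items at $x_i$ under $\mathbb P_0$.

**A stopped experiment.** Code the answers at $x_i$ as signs. For each item there, track the product $\Lambda=\prod(1+\sqrt{t_j}\,\epsilon)$ over its answers so far. Say that the item *stops* when $\Lambda$ first reaches or exceeds $2$, and let $Z_j$ count the stopped items. Let $\mathbb P_j'$ be the modification of $\mathbb P_j$ in which stopped items give fair signs thereafter.

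Under $\mathbb P_j'$, the posterior probability that an item is clear is $w_j\Lambda/(1-w_j+w_j\Lambda)$, with $\Lambda$ frozen at stopping. This is at most $2w_j$ before stopping and at most $4w_j$ afterwards. Each answer at $x_i$ therefore has conditional mean $b\in[0,2w_j\sqrt{t_j}]$.

Since $-\frac12\ln(1-b^2)\le b^2$ for $b^2\le1/2$, the chain rule gives ${\rm KL}(\mathbb P_0\|\mathbb P_j')\le4\nu w_jN$. By Pinsker's inequality,

$${\rm TV}(\mathbb P_0,\mathbb P_j')\le\delta:=4\kappa\sqrt{N/\beta}.$$

The laws $\mathbb P_j$ and $\mathbb P_j'$ can be coupled to agree unless a clear item stops. That event has probability at most

$$\mathbb E_j'\min\{1,4w_jZ_j\}\le4w_j\mathbb E_0Z_j+\delta.$$

Thus ${\rm TV}(\mathbb P_0,\mathbb P_j)\le4w_j\mathbb E_0Z_j+2\delta$.

**Averaging over levels.** Let $S_l^*$ be the largest absolute running sum of the signs on item $l$ at $x_i$. Stopping at level $j$ requires $(S_l^*)^2\ge(\ln2)^2/t_j$. Under $\mathbb P_0$ the running sums are martingales, so Doob's inequality gives $\sum_l\mathbb E_0(S_l^*)^2\le4N$. Summing a geometric series,

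$$\sum_jw_j\mathbb E_0Z_j\le\frac{2\nu}{(\ln2)^2}\cdot4N\le17\nu N.$$

The average of ${\rm TV}(\mathbb P_0,\mathbb P_j)$ over $j$ is therefore at most $68\kappa N/\beta+8\kappa\sqrt{N/\beta}$.

Since $\sigma_i=0$ has probability $1/3$, the average of $N$ over $i$ and the other parameters is at most $3\beta$. The overall average distance is thus at most $218\kappa<1/4$. The same holds with $\sigma_i=-1$, so the average distance between the two signs is at most $1/2$. Given $\sigma_i\ne0$, the learner errs at $x_i$ with average probability at least $1/4$. Its Bayes risk is at least $\nu/6$. ∎

### 4.5 Proof of Theorem 5

We use two published facts.

- A class of Natarajan dimension at most $V$ has at most $(NM^2)^V$ restrictions to $N$ points [14].
- Suppose a family of sets has at most $\Pi$ traces on any $2N$ points. The probability that some member of mass above $\varepsilon$ misses $N$ independent draws is at most $2\Pi\,2^{-\varepsilon N/2}$ [15].

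Fix an event $E$ about an item. These facts show that, with probability at least $1-B^{-2}$, every $h\in\mathcal H$ that is correct on all sampled items in $E$, out of $N$ draws, satisfies

$$P(h(X)\ne h^*(X),\ E)\le CV\log(NMB)/N.\tag{8}$$

By worker monotonicity, $R=\sum_sb_s\mathbf 1_{\{1,\dots,s\}}$ with $b_s\ge0$ and $\sum_sb_s\le1$. Also $p\sum_{k\le s}u_k\ge\min\{ps,\sqrt{ps}\}\ge\sqrt{ps}-1$. By the triangle inequality,

$$p\langle u,R\rangle\ge\sqrt p\,\|R\|_2-1=\sqrt{r\rho}-1.$$

Given the item, the lead of the true class over any other class is a sum of independent terms in $[-1,1]$. Its mean is at least $p\langle u,R\rangle\ge0$, and its variance is at most $p\|u\|_2^2\le1+\ln n\le\mu$. By Bernstein's inequality, it falls more than $4\mu$ below its mean with probability at most $e^{-2\mu}$.

Take a union bound over items and classes. With probability at least $1-1/B$, all kept labels are correct and all items with $r\rho\ge100\mu^2$ are kept.

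Now apply (8) to each nonempty group. With probability at least $1-2/B$, for all $0\le i\le\log_2n$,

$$P\big(\hat h(X)\ne h^*(X),\ \rho\ge100\mu^22^{-i}\big)\le C\mu^22^i/\beta.$$

For an empty group this bound is trivial. Split $L(\hat h)$ into dyadic ranges of $\rho$. Each of the $O(\mu)$ ranges contributes at most $C\mu^4/\beta$, and the remaining items have $\rho\le200\mu^2/n$. ∎

### 4.6 Proofs of the Propositions

**Proposition 1.** Let $X$ be uniform on $x_1,\dots,x_V$, let $h^*=h_\sigma$, and put $\delta=\sqrt{V/B}$. At $x_i$, use $m_i^+$, $m_i^-$ and a third class.

Draw each row of $Q$ independently. With probability $1-\delta$, it is uniform on the three classes. Otherwise it puts mass $1/2$ on the true class and $1/2$ on one of the other two, chosen uniformly. Then $R\equiv0$, so all four assumptions hold. Every wrong prediction at $x_i$ adds at least $\delta/(9V)$ to $L_Q$.

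The answers at $x_i$ are independent. Each is correct with probability $\frac13+\frac\delta6$ and equals each alternative with probability $\frac13-\frac\delta{12}$. Flipping $\sigma_i$ gives divergence at most $\delta^2/4$ per answer, and the expected number of answers at $x_i$ is at most $B/V$. Hence ${\rm KL}\le1/4$ and ${\rm TV}\le1/2$. Under a uniform $\sigma$, any estimator errs at each point with probability at least $1/4$, so its risk is at least $\delta/36$. ∎

In the setting of [1], where each worker is asked with probability $p_0$, apply this construction to each fixed item with $\delta=(np_0)^{-1/2}$. It gives expected error at least $1/(36\sqrt{np_0})$, and every worker ordering is correct. For $M=3$, $p_0=1$ and large $d=n$, this contradicts bound (10) there.

**Proposition 2(a).** If $\rho<t_J$, then $L\le1/B$ for every classifier. Otherwise, Step 2 of Section 4.2 gives $a\le R$ in some $A_j$ with $\|a\|_2^2\ge n\rho/8$.

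Replace the product in (2) by the product of $\Lambda_a(\epsilon_{\cdot l})$ over the items where $h$ and $h'$ disagree. Maximise over $h'$ and $a\in\bigcup_jA_j$. The bound of Step 1 still holds. In Step 3, put $w=P(h(X)\ne h^*(X))$. The first claim of Lemma 1 gives

$$\mathbb Ef_l^{-1/2}\le1-w+we^{-\rho/64}\le1-L(h)/128.$$

The same union bound gives $L(\hat h)\le768/\beta$ with probability at least $1-2e^{-V}$. ∎

**Proposition 2(b).** Put $V'=4V\log_2(BM)$. If $V'>B/2$, the claim follows from (4) and $L\le1$.

Otherwise, keep one member of $\mathcal H$ for each labelling of the unlabelled items. This leaves a class $\mathcal H'$ of size at most $2^{V'}$. By (8), with probability at least $1-B^{-2}$, the representative $h^\circ$ of $h^*$ disagrees with $h^*$ on mass $\varepsilon\le C/B^3$.

Conditioning $P$ on their agreement gives a member of $\mathbb C_{\rm perm}(\mathcal H')$ with true classifier $h^\circ$. The law of the training data changes by at most $B\varepsilon$ in total variation. The original loss exceeds the new loss by at most $\varepsilon$. Apply Theorem 2 with $V'$, and then (4). ∎

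## 5 Conclusion

In regime (3), we have found the minimax certainty-weighted error of every non-adaptive design under the $M$-ary permutation-based model, for the hardest class of a given size. With at least $\beta$ workers, any fixed number of redundancy values is polynomially worse than the one-coin Dawid-Skene rate. A power-law design reduces the penalty to a squared logarithm, and no non-adaptive design does better.

Several questions remain open. The optimal adaptive rate is determined only to within one logarithm when $\beta\le n$. The same gap remains for general classes of a given Natarajan dimension. We have not determined the risk when $V$ lies below regime (3). Finally, our efficient estimator needs the worker ordering, and we do not know whether this can be avoided.
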